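# Minimax bounds for linear structured prediction beyond parameter counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic structured predictor maximizes a sum of unary and pairwise potentials over $l$ binary labels. Each potential is a linear function of the input $x\in\mathbb R^k$ and has its own weights. With $|\Phi|$ potentials there are $\Theta(k|\Phi|)$ parameters, which suggests a minimax excess Hamming risk of at most about $l\sqrt{k|\Phi|/m}$ from $m$ samples. The known lower bound is $\sqrt{k/m}$. We show that the true risk exceeds the parameter-counting rate by a polynomial factor. For $b$-bit inputs and treewidth $t$, it is nearly $l\sqrt{k|\Phi|\min\{b,t\}/m}$ on grids, band graphs, complete graphs and expanders. Our bounds match up to logarithms and an arbitrarily small power of $\min\{b,t\}$, once $k$ exceeds a constant. The polynomial gap is already present for one scalar input and a bias. The proof stores a private information retrieval code in the weights.

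## 1 Introduction

In image segmentation and sequence tagging, a predictor assigns many related labels at once. It usually does so by maximizing a score that decomposes over a factor graph, and it is judged by the number of labels it gets wrong. Conditional random fields (Lafferty et al., 2001) and max-margin Markov networks (Taskar et al., 2003) both learn such scores with linear potentials.

Much of the theory concerns upper bounds. Cortes et al. (2016) bound the generalization error in terms of norms and margins. Daniely and Shalev-Shwartz (2014) treat the exact-match loss. They show that a linear class with $W$ parameters has Natarajan dimension at most $W$ and can be learned from a sample proportional to $W$. They also design feature maps for which some empirical risk minimizers pay an extra factor, the logarithm of the number of outputs. Better learners avoid that factor. The recent optimal multiclass bounds of Pabbaraju (2026) also concern exact match.

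For the Hamming loss, Bello, Ghoshal and Honorio (2019) give a minimax lower bound in terms of their max-$\{0,1\}^2$-dimension. For linear potentials on $\mathbb R^k$ it has order $\sqrt{k/m}$. They note that this is tight in $k$ and $m$, and leave further analysis of tightness open. To our knowledge, no lower bound polynomially above the parameter count was known for this class.

We determine how far their bound can be raised. Theorem 1 gives a lower bound against all learners, and Theorem 2 nearly matches it. The table shows the number of samples required for excess risk $\varepsilon l$ with real inputs and small $\varepsilon$. For any $\delta>0$, the last column is correct within a factor $l^{\delta}$ whenever $k\ge k_0(\delta)$ and $l$ is large.

| Graph | max-$\{0,1\}^2$-dimension | Parameters | Samples |
|---|---|---|---|
| Square grid | $\le k$ | $\Theta(kl)$ | $kl^{3/2}/\varepsilon^2$ |
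| Bounded-degree expander | $\le k$ | $\Theta(kl)$ | $kl^{2}/\varepsilon^2$ |
| Complete graph | $\le k$ | $\Theta(kl^2)$ | $kl^{3}/\varepsilon^2$ |

The usual way to exceed a parameter count is to extract many bits from one weight (Bartlett et al., 1998). Here each weight enters only one factor, and it enters linearly. Reading $s$ digits of a number in the direct way requires $s$ multiples of it to be stored as weights, which gains nothing. This obstacle is real: by Theorem 2, parameter counting gives a valid upper bound, up to a logarithm, on every graph when the inputs are polynomially bounded integers.

We overcome the obstacle with a code that produces almost quadratically many multiples from the stored weights. The code adapts the derivative-based retrieval scheme of Woodruff and Yekhanin (2007), in the short-query regime of Beimel et al. (2005), and the multiplicity codes of Kopparty et al. (2014).

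## 2 Preliminaries

The output space is $\mathcal Y=\{0,1\}^l$, with $l\ge2$. The input space $\mathcal X_b$ consists of the vectors in $\mathbb Z^k$ whose entries have absolute value below $2^b$. We set $\mathcal X_\infty=\mathbb R^k$. Logarithms are in base 2.

**The Hamming loss.** We write $L_H(y,y')$ for the number of positions at which $y$ and $y'$ differ.

**Factor graphs and scoring functions.** Let $G$ be a connected graph on the $l$ labels, with treewidth $t$. The set $\Phi$ contains one pairwise factor for each edge and at most one unary factor for each node. The class $\mathcal F_k(G)$ consists of the scores
$$f(x,y)=\sum_{\phi\in\Phi}\langle w_{\phi,y_\phi},x\rangle,\qquad w_{\phi,y_\phi}\in\mathbb R^k .$$
It has $W\le 4k|\Phi|$ parameters. The prediction $f(x)$ is the lexicographically first maximizer of $f(x,\cdot)$. A unary term can be absorbed into an incident edge, so we use such terms freely.

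We consider three families of graphs.

- The *band graph* of width $t<l$ joins $i$ and $j$ when $0<|i-j|\le t$. It is complete when $t=l-1$.
- The *grid* has $t$ rows and at least $t$ columns.
- An *expander* has maximum degree at most $\Delta$ and edge expansion at least $\alpha$, for fixed $\Delta$ and $\alpha>0$.

The first two have treewidth $t$, and expanders have treewidth $\Theta(l)$.

**Learning.** A learner receives a sample $S$ of $m$ independent draws from a distribution $P$ on $\mathcal X_b\times\mathcal Y$. The risk of a predictor is $R_P(f)=\mathbb E\,L_H(f(x),y)$. Its minimum over all predictors is the Bayes-Hamming loss $R_P^*$.

Bello et al. define their dimension as follows. Choose an edge, fix all other labels to zero, and maximize the score over the two free labels. The max-$\{0,1\}^2$-dimension is the largest $n$ for which, at some edge, these local predictions realize all $4^n$ patterns on some $n$ inputs.

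**Proposition 1.** *The max-$\{0,1\}^2$-dimension of $\mathcal F_k(G)$ is at most $k$.*

Proofs omitted from the main text are in Appendix A.

### 2.1 Minimax risk in structured prediction

As in Bello et al., we assume that some member of the class attains the Bayes-Hamming loss. Let $\mathcal P$ be the family of distributions with this property, and define
$$\mathfrak M_m(\mathcal P)=\inf_{\mathcal A}\ \sup_{P\in\mathcal P}\ \mathbb E_{S\sim P^m}\big[R_P(\mathcal A(S))-R_P^*\big].$$
We impose no noise margin, which corresponds to their case $\gamma=0$. Our lower bound allows $\mathcal A$ to return any predictor. Our upper bound uses a learner with output in $\mathcal F_k(G)$.

## 3 Information-theoretic lower bound for linear potentials

We need two definitions. The first describes the inputs that support our hard distributions.

**Definition 1 (Joint shattering).** A class *jointly shatters* a set $X$ of inputs if there is a set $B$ of at least $l/2$ nodes with the following property. For every $\sigma:X\to\{0,1\}$, some $f$ in the class has $f(x)_j=\sigma(x)$ for all $x\in X$ and $j\in B$.

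The second describes the code that we store in the weights.

**Definition 2 (Shift code).** A *$\kappa$-query shift code* stores a message $\theta\in\mathbb R^{\mathcal U}$, where $|\mathcal U|=n$, on servers $0,\dots,N-1$. Server $g$ holds $R$ linear forms $C_{g,\beta}(\theta)$. Each index $u\in\mathcal U$ comes with

- nonnegative integer shifts $\delta_1(u)=0,\delta_2(u),\dots,\delta_\kappa(u)$,
- integers $e_{u,i,\beta}$, and
- a set $\Gamma_u$ of $s$ servers.

We require that, for every $g\in\Gamma_u$, each $g+\delta_i(u)$ is a server and
$$\sum_{i,\beta}e_{u,i,\beta}\,C_{g+\delta_i(u),\beta}(\theta)=\theta_u\qquad\text{for all }\theta. \tag{1}$$
The code has *height* $h$ if the integers $e_{u,i,\beta}$ and the coefficients of the forms have absolute value below $2^h$.

To see how this helps, store the numbers $2^gC_{g,\beta}(\theta)$ as weights and supply the numbers $2^{-\delta_i(u)}$ as input features. Equation (1) then expresses all $ns$ multiples $2^g\theta_u$ through only $NR$ stored numbers.

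**Theorem 1.** *For every $\eta\in(0,1)$ there are constants $k_0,l_0,c_\eta>0$ such that the following holds. Let $G$ be a band graph or a grid with $l\ge l_0$ nodes. Let $k\ge k_0$ and $\min\{b,t\}\ge\log^3l$. Then, for all $m\ge1$,*
$$\mathfrak M_m(\mathcal P)\ \ge\ c_\eta\, l\,\min\left\{1,\sqrt{\frac{k\,|\Phi|\,\min\{b,t\}^{\eta}}{m}}\right\}.$$
*For expanders, the bound holds with $m\log^2l$ in place of $m$ on the right, and $l_0,c_\eta$ also depend on $\alpha,\Delta$. For $\eta=1/16$ one can take $k_0=2$.*

*Proof.* We construct a shift code, store it in the weights of an auxiliary graph, transfer that graph to $G$, and apply Assouad's method. Implicit constants may depend on $\eta$.

**Construction of the code.**

**Lemma 1.** *There is a constant $\kappa=\kappa(\eta)$, equal to 2 for $\eta=1/16$, such that for all large $a$ there is a $\kappa$-query shift code with*
$$n,R\le N,\qquad h\le(\log N)^{O(1)},\qquad NRh\log^2N\le a,\qquad ns\ge a^{1+\eta}.$$
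*Its indices $u$ are strings of $O(\log N)$ bits. For each fixed $g$, a circuit with $O(\log N)$ gates decides from $u$ whether $g\in\Gamma_u$.*

*Proof.* Fix constant integers $A\ge1$ and $2\le K\le Q$, with $Q>A$. Take a vector in $\{0,\dots,A\}^d$ with coordinate sum $D$, and let $\mathcal U$ be the set of its permutations. Define
$$P_\theta(z)=\sum_{u\in\mathcal U}\theta_u\,z_1^{u_1}\cdots z_d^{u_d},\qquad r=\lfloor D/K\rfloor .$$
Write $P_\theta^{(\beta)}(z)$ for the coefficient of $\xi^\beta$ in $P_\theta(z+\xi)$.

Identify the $N=Q^d$ servers with their base-$Q$ digit vectors $z$. Up to a common factor chosen below, server $z$ stores $P_\theta^{(\beta)}(z)$ for every $\beta\in\{0,\dots,A\}^d$ with $|\beta|\le r$. Thus $n,R\le N$, and the coefficients of these forms are at most $Q^D$.

Fix $u\in\mathcal U$. For $\tau\in\mathbb R^A$, let $L_u\tau\in\mathbb R^d$ have $j$th entry $\tau_{u_j}$ if $u_j\ne0$, and zero otherwise. The polynomial
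$$\psi(\tau)=P_\theta(z+L_u\tau)$$
has degree at most $D$, and its homogeneous part of degree $D$ is $P_\theta(L_u\tau)$.

Suppose that $u'\in\mathcal U$ gives the same monomial as $u$, that is, $(L_u\tau)^{u'}=(L_u\tau)^u$. Then $u$ and $u'$ have equal sums on each set $\{j:u_j=v\}$, for $1\le v\le A$. Hence $\langle u,u'\rangle=\langle u,u\rangle$. Since $\|u'\|_2=\|u\|_2$, this forces $u'=u$. (This is the sphere argument of Behrend, 1946.) Therefore, for every $z$, the number $\theta_u$ is the coefficient in $\psi$ of the monomial $(L_u\tau)^u$. This monomial is the same for all $u\in\mathcal U$.

We use the following bound of Dvir et al. (2013). For a nonzero polynomial of degree at most $D$ in $A$ variables, the multiplicities of its zeros in $\{0,\dots,K-1\}^A$ sum to at most $DK^{A-1}$. Since $K(r+1)>D$, the Taylor coefficients of order at most $r$ at these $K^A$ points determine $\psi$.

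The linear map from $\psi$ to those Taylor coefficients is thus injective. Its matrix has $d^{O(1)}$ rows and columns, with integer entries at most $K^D$. By Cramer's rule, there is an integer $M\ge1$ such that $M\theta_u$ is a combination of the Taylor coefficients with integer multipliers of $d^{O(1)}$ bits. Neither $M$ nor the multipliers depend on $u$ or $z$.

Next,
$$\psi(\tau+\omega)=\sum_\beta P_\theta^{(\beta)}(z+L_u\tau)\,(L_u\omega)^\beta .$$
Each $(L_u\omega)^\beta$ is zero or a monomial of degree $|\beta|$. So each required Taylor coefficient at $\tau$ is a sum of values $P_\theta^{(\beta)}(z+L_u\tau)$ with $|\beta|\le r$, over a set of $\beta$ that does not depend on $z$.

Set $C_{z,\beta}=P_\theta^{(\beta)}(z)/M$. The shifts are the $\kappa=K^A$ integers with digit vectors $L_u\tau$, for $\tau\in\{0,\dots,K-1\}^A$. Let
$$\Gamma_u=\{z:\ z_j\le Q-K\text{ whenever }u_j\ne0\}.$$
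Adding a shift to a member of $\Gamma_u$ causes no carries, so (1) holds, with height $h=d^{O(1)}$. Membership in $\Gamma_u$ takes $O(d)$ gates.

It remains to choose the parameters.

*General $\eta$.* Choose $A$ with $A^2>(8A)^{1+\eta}$, and set $K=A$ and $Q=2A$. Let each of $1,\dots,A$ occur $d/A$ times. Then $r\le d$, so $R\le\binom{2d}{d}\le4^d$. Consequently
$$NR\le(8A)^d,\qquad ns\ge A^{2d}/(d+1)^A .$$

*The case $\eta=1/16$.* Set $A=1$, $K=Q=2$ and $D=d/10$, with $20\mid d$. Then $\kappa=2$, $n=\binom d{d/10}$, $s=2^{0.9d}$ and $R=\sum_{i\le d/20}\binom di$. The entropy bounds on binomial coefficients give
$$NR\le2^{1.2864d},\qquad ns\ge2^{1.3689d}/(d+1).$$
Note that $1.3689>\frac{17}{16}\cdot1.2864$.

In either case, multiply the displayed bound on $NR$ by a fixed power of $d$ that dominates $h\log^2N$. Take the largest admissible $d$ for which this product is at most $a$. The product is then $\Omega(a)$, and the strict inequality between the exponential rates gives $ns\ge a^{1+\eta}$ for large $a$. ∎

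**Construction of the scores.** For a rooted graph $F$, let $F^{(c)}$ consist of $c$ copies of $F$ with their roots identified. Put $k_0=\kappa+2$, except that $k_0=2$ when $\eta=1/16$.

**Lemma 2.** *Let $a$ be large, $c,p\ge1$, $q\ge a\ge\log^2(cpq)$, and $k\ge k_0$. There exist*

- *a connected rooted graph $F$ with $O(p+q)$ nodes and $O(pq)$ edges, and*
- *a set $X\subseteq\mathcal X_a$ of $\Omega(k\,cpq\,a^\eta)$ inputs, each with positive first coordinate,*

*with the following property. For every $\sigma:X\to\{0,1\}$ there is $f\in\mathcal F_k(F^{(c)})$ such that, for each $x\in X$, every maximizer of $f(x,\cdot)$ has root label $\sigma(x)$.*

*Proof.* Take the code of Lemma 1, and suppose first that $k\ge\kappa+2$. Put $k'=\lfloor(k-2)/\kappa\rfloor$ and $q'=\lfloor q/a\rfloor$.

*Inputs.* An *address* is a tuple
$$J=(\nu,\rho,\lambda,u,g),\qquad \nu\in[c],\ \rho\in[p],\ \lambda\in[q'],\ u\in\mathcal U,\ g\in\Gamma_u .$$
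By concatenating its fields, we regard $J$ as an integer with $\ell=O(\log(cpq))$ bits.

An input has coordinates $x_0$, $x_1$ and $x_{\mu,i}$, for $\mu\in[k']$ and $i\in[\kappa]$. For each pair $(\mu,J)$, define an input by
$$x_0=1,\qquad x_1=J,\qquad x_{\mu,i}=2^{-\delta_i(u)}\quad(i\in[\kappa]),$$
with all other coordinates zero. There are $k'cpq'ns=\Omega(k\,cpq\,a^\eta)$ such inputs. Multiplying them by $2^N$ changes no maximizer. It also places them in $\mathcal X_a$, because $N+\ell\le a$ for large $a$.

Given $\sigma$, define a message $\theta^{\mu\nu\rho\lambda}$ for each $(\mu,\nu,\rho,\lambda)$ by
$$\theta^{\mu\nu\rho\lambda}_u=\sum_{g\in\Gamma_u}2^g\,\sigma\big(\mu,(\nu,\rho,\lambda,u,g)\big). \tag{2}$$

*The circuit.* Each copy of $F$ contains the same Boolean circuit. Its inputs are the number of the copy, an $\ell$-bit guess $\hat J$ of the address, and bits $\zeta_0,\dots,\zeta_{N-1}$. It always computes the binary digits of $\hat J^2$. When $\hat J=(\nu,\rho,\lambda,u,g)$ is an address, it also computes the following.

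1. The bits $Z_j=\zeta_j\mathbf 1[j\in\Gamma_u]$ and the digits of $Z^2$, where $Z=\sum_j2^jZ_j$. We set $Z_j=0$ for $j<0$.
2. The *row bits* $r_{\rho'}=\mathbf 1[\rho'=\rho]$, for $\rho'\in[p]$.
3. For all $\lambda',i,\beta$ and all servers $j$, the integer
$$T_{\lambda',i,j,\beta}=\mathbf 1[\lambda'=\lambda]\;e_{u,i,\beta}\;Z_{j-\delta_i(u)},$$
written in two's complement with $h+1$ bits. We call these the *column bits*.
4. Two bits $o^0,o^1$, where $o^v=1$ exactly when this is copy $\nu$ and $Z_g=v$.

We count the gates. Squaring an $N$-bit integer takes $O(N\log^2N)$ gates (Schönhage and Strassen, 1971), and squaring $\hat J$ takes $O(\ell^2)=O(a)$. Lookup tables for all $e_{u,i,\beta}$ and $\delta_i(u)$ take $O(n(Rh+\log N))$ gates. The mask, the $\kappa$ shifts of $Z$, and the selection of $Z_g$ take $O(N\log N)$. The indicators of $\rho$ and $\lambda$ take $O(p+q')$. There are $q'\kappa NR(h+1)=O(q)$ column bits, and each is a conjunction of three bits already computed. The total is $O(p+q)$.

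*The graph.* Use NAND gates, and give $F$ a node for each circuit input and each gate, together with a root labeled $y_o$. For a gate with inputs $v_1,v_2$ and output $v$, the pairwise function
$$v_1v_2-2(v_1+v_2)(1-v)+3(1-v) \tag{3}$$
is zero if the gate is correct and at least one otherwise. Let $\mathrm{Pen}$ be the sum, over all copies, of

- the gate penalties (3),
- unary penalties that fix the copy number, and
- the terms $o^1(1-y_o)+o^0y_o$.

Include the edges that these terms need, and join every row bit to every column bit. Add further edges if needed to make $F$ connected. The size bounds follow.

*The score.* In copy $\nu$, define
$$\mathrm{Mem}_\nu=\sum_{\rho',\lambda',i,j,\beta}r_{\rho'}\,T_{\lambda',i,j,\beta}\sum_{\mu'}x_{\mu',i}\;2^{j}\,C_{j,\beta}\big(\theta^{\mu'\nu\rho'\lambda'}\big).$$
After expanding $T$ in its bits, each term is a row bit times a column bit times a linear function of $x$. Hence
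$$f=\sum_{\nu=1}^c\Big[2\,\mathrm{Mem}_\nu-x_0Z_\nu^2+M_1\big(2x_1\hat J_\nu-x_0\hat J_\nu^2\big)\Big]-M_2\,x_0\,\mathrm{Pen} \tag{4}$$
belongs to $\mathcal F_k(F^{(c)})$. Here $Z_\nu$ and $\hat J_\nu$ are the integers $Z$ and $\hat J$ of copy $\nu$, and their squares are read linearly from the computed digits. Parabolas of this kind are a known source of exponentially many optimal solutions in parametric optimization; see Hrubeš and Yehudayoff (2021).

Choose $M_1$ large, and then $M_2$ larger still. Consider the input $(\mu,J)$, with $J=(\nu_0,\rho,\lambda,u,g)$. Every maximizer has $\mathrm{Pen}=0$, and therefore has $\hat J_\nu=J$ in all copies. Under these conditions, writing $\theta=\theta^{\mu\nu\rho\lambda}$, equation (1) gives
$$\mathrm{Mem}_\nu=\sum_{j\in\Gamma_u}(Z_\nu)_j\sum_{i,\beta}e_{u,i,\beta}\,2^{-\delta_i(u)}\,2^{j+\delta_i(u)}\,C_{j+\delta_i(u),\beta}(\theta)=\theta_uZ_\nu .$$

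Only copy $\nu_0$ now constrains the root, and its constraint can be met for any value of $Z_{\nu_0}$. So each copy separately maximizes
$$2\theta_uZ_\nu-Z_\nu^2=\theta_u^2-(Z_\nu-\theta_u)^2 .$$
By (2), the value $Z_\nu=\theta_u$ is feasible. It beats every other value by at least one. The root therefore equals digit $g$ of $\theta_u^{\mu\nu_0\rho\lambda}$, which is $\sigma(\mu,J)$.

*Two features.* It remains to treat $\eta=1/16$ and $k\in\{2,3\}$. Here $\kappa=2$, and we take $k'=1$. Put $H=3N+\ell$ and use the inputs
$$x=(1,\xi),\qquad \xi=2^{-\delta_2(u)}+2^{-H}J,$$
padded with a zero if $k=3$. The number $I=2^H\xi$ is an integer with at most $H+1$ bits, and its lowest $\ell$ bits spell $J$. For large $a$, the scaled inputs $2^Hx$ lie in $\mathcal X_a$.

Let each circuit guess $\hat I$, square it, and take $\hat J$ to be its lowest $\ell$ bits. This adds $O(a)$ gates. In (4), replace the address term by $M_1(2^{H+1}\xi\hat I_\nu-x_0\hat I_\nu^2)$. In $\mathrm{Mem}_\nu$, replace $x_{1,1}$ by $x_0=1$ and $x_{1,2}$ by $\xi$.

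As before, every maximizer has $\mathrm{Pen}=0$ and $\hat I_\nu=I$. Since $|C_{j,\beta}(\theta)|\le n2^h2^N$, the perturbation $2^{-H}J$ changes $\mathrm{Mem}_\nu$ by at most
$$2^{\ell-H}\cdot NR\cdot2^h\cdot2^N\cdot n2^h2^N\ \le\ N^34^h2^{-N}\ \le\ 1/8$$
for large $a$. This cannot close a gap of one in $2\,\mathrm{Mem}_\nu-Z_\nu^2$, so the conclusion is unchanged. ∎

**Reduction to the graph $G$.** Say that $G$ *simulates* a connected rooted graph $F'$ if there are a nonnegative pairwise function $\mathrm{Pen}_G$ on $G$, and a map $\pi$ from its zero set onto all labelings of $F'$, such that on this zero set:

- each edge of $F'$ has a fixed edge of $G$ that carries the same two labels;
- a fixed set $B$ of at least $l/2$ nodes carries the root label.

Suppose that $G$ simulates $F^{(c)}$. Move each potential from Lemma 2 to the corresponding edge of $G$, and subtract a large multiple of $x_0\,\mathrm{Pen}_G$. Every maximizer then lies in the zero set and is mapped by $\pi$ to a maximizer on $F^{(c)}$. Thus $\mathcal F_k(G)$ jointly shatters $X$.

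**Lemma 3.** *There is a constant $c_1>0$ such that the following holds for large $t$. A band graph or grid simulates $F^{(c)}$ for every connected rooted graph $F$ with at most $c_1t$ nodes, where $c\ge1$ depends only on $G$ and $c=\Theta(|\Phi|/t^2)$. An expander simulates every connected rooted graph with at most $c_1l/\log l$ nodes and edges.*

For band graphs and grids, take $p=q$ to be a small constant multiple of $t$, and let $a=\min\{b,q\}$. For expanders, let $v$ be a small constant multiple of $l/\log l$, and take $c=1$, $q=a=\min\{b,v\}$ and $p=\lfloor v/q\rfloor$. All these values are rounded down to integers.

Because $\min\{b,t\}\ge\log^3l$, Lemma 2 applies for large $l$. Since $a\le b$, we obtain a jointly shattered set $X\subseteq\mathcal X_b$ with
$$|X|=\Omega\big(k\,|\Phi|\,\min\{b,t\}^\eta\big). \tag{5}$$
For expanders, the right side is divided by $\log^2l$.

**Applying Assouad's method.** Put $\epsilon=\frac13\min\{1,\sqrt{|X|/m}\}$. For $\sigma:X\to\{0,1\}$, define $P_\sigma$ as follows. The input is uniform on $X$. All labels in $B$ equal one bit, which is $\sigma(x)$ with probability $(1+\epsilon)/2$. The other labels are independent fair coins.

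The predictor supplied by Definition 1 attains the Bayes-Hamming loss, so $P_\sigma\in\mathcal P$. Any predictor $\hat f$ has excess risk
$$\frac{\epsilon}{|X|}\sum_{x\in X}\sum_{j\in B}\mathbf 1\big[\hat f(x)_j\ne\sigma(x)\big].$$
If $\sigma$ and $\sigma'$ differ at one input, then
$$\mathrm{KL}(P_\sigma^m\,\|\,P_{\sigma'}^m)=\frac m{|X|}\,\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le\frac{3m\epsilon^2}{|X|}\le\frac13 .$$
By Pinsker's inequality, their total variation distance is below $1/2$. For uniformly random $\sigma$, each indicator above therefore has expectation at least $1/4$, whatever the learner. Hence $\mathfrak M_m(\mathcal P)\ge\epsilon|B|/4\ge\epsilon l/8$. Substituting (5) proves Theorem 1. ∎

## 4 Relation of the lower bound to the VC-dimension

For a node $j$, consider the binary class $\{x\mapsto f(x)_j: f\in\mathcal F_k(G)\}$ on $\mathcal X_b$. For $j\in B$, equation (5) bounds its VC-dimension from below. The next theorem shows that the exponent $\eta$ cannot exceed one, either in that bound or in Theorem 1.

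**Theorem 2.** *There is an absolute constant $C$ such that, for every connected graph $G$ and all $k$ and $b$, each of these binary classes has VC-dimension at most*
$$V=C\,k\,|\Phi|\,\min\big\{b+\log(kl),\ t\log^2l\big\}.$$
*Moreover, empirical risk minimization gives $\mathfrak M_m(\mathcal P)\le C\,l\min\{1,\sqrt{V/m}\}$.*

Both parts of the minimum follow from known counting ideas. The first uses the Minkowski-sum view of inference functions (Elizalde and Woods, 2007). The second uses level-by-level counting of sign patterns (Bartlett et al., 1998).

## 5 Discussion

On complete graphs with real inputs and large $m$, the lower bound $\sqrt{k/m}$ for linear potentials can be raised by a factor $l^{5/2-\delta}$, for any $\delta>0$ and $k\ge k_0(\delta)$. It cannot be raised by more than $O(l^{5/2}\log l)$.

Bello et al. suggest seeking an upper bound in terms of their dimension $d$. By Proposition 1, any bound of the form $C(G)\sqrt{d/m}$ must contain the whole factor $l^{5/2-\delta}$ in $C(G)$. Even $l\sqrt{d/m}$ with $d$ the Natarajan dimension is too small by a polynomial factor.

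The construction depends on a wide range of magnitudes. For $k\ge\kappa+2$, each input coordinate is zero, a power of two, or a polynomially bounded integer, so it fits in $O(\log l)$ bits of floating point. The normalized score margins are exponentially small, which is why there is no conflict with Cortes et al. (2016). The labels outside $B$ are pure noise, and we make no claim under a fixed positive noise margin.

Two gaps remain. First, our constant $k_0$ grows quickly as $\eta\to1$, and for $k=2$ we only know that the best exponent lies between $1/16$ and $1$. Second, the lower bound covers three families of graphs. The correct graph parameter for an arbitrary connected graph is open.

## References

- Aboulker, P., Fiorini, S., Huynh, T., Macchia, M. and Seif, J. (2019). Extension complexity of the correlation polytope. *Operations Research Letters*. arXiv:1806.00541.
- Bartlett, P., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*.
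- Behrend, F. (1946). On sets of integers which contain no three terms in arithmetical progression. *PNAS*.
- Beimel, A., Ishai, Y. and Kushilevitz, E. (2005). General constructions for information-theoretic private information retrieval. *JCSS*.
- Bello, K., Ghoshal, A. and Honorio, J. (2019). Minimax bounds for structured prediction. arXiv:1906.00449.
- Chuzhoy, J. and Nimavat, R. (2019). Large minors in expanders. arXiv:1901.09349.
- Cortes, C., Kuznetsov, V., Mohri, M. and Yang, S. (2016). Structured prediction theory based on factor graph complexity. *NIPS*.
- Daniely, A. and Shalev-Shwartz, S. (2014). Optimal learners for multiclass problems. *COLT*.
- Dvir, Z., Kopparty, S., Saraf, S. and Sudan, M. (2013). Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM J. Computing*.
- Elizalde, S. and Woods, K. (2007). Bounds on the number of inference functions of a graphical model. *Statistica Sinica*.
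- Goldschlager, L. (1977). The monotone and planar circuit value problems are log space complete for P. *SIGACT News*.
- Hrubeš, P. and Yehudayoff, A. (2021). Shadows of Newton polytopes. *CCC*.
- Kopparty, S., Saraf, S. and Yekhanin, S. (2014). High-rate codes with sublinear-time decoding. *JACM*.
- Lafferty, J., McCallum, A. and Pereira, F. (2001). Conditional random fields. *ICML*.
- Pabbaraju, C. (2026). The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.
- Schönhage, A. and Strassen, V. (1971). Schnelle Multiplikation großer Zahlen. *Computing*.
- Taskar, B., Guestrin, C. and Koller, D. (2003). Max-margin Markov networks. *NIPS*.
- Woodruff, D. and Yekhanin, S. (2007). A geometric approach to information-theoretic private information retrieval. *SIAM J. Computing*.

---

# Supplementary material

## A Detailed proofs

### A.1 Proof of Proposition 1

Take inputs $x_1,\dots,x_{k+1}$ and a linear dependence $\sum_i\lambda_ix_i=0$ with some $\lambda_i>0$. At the chosen edge, the score of $(1,1)$ minus the score of $(0,0)$ is a linear function $\langle v,x\rangle$.

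Suppose the local prediction is $(1,1)$ where $\lambda_i>0$ and $(0,0)$ elsewhere. By the tie-breaking rule, $\langle v,x_i\rangle>0$ in the first case and $\langle v,x_i\rangle\le0$ in the second. Then $\sum_i\lambda_i\langle v,x_i\rangle>0$, a contradiction. ∎

### A.2 Proof of Lemma 3

The penalty $\mathbf 1[y_i\ne y_j]$ forces equality along an edge. So $G$ simulates any minor whose root has a branch set of at least $l/2$ nodes.

**Band graphs.** Let $B$ be the set of odd nodes, which is connected. Split the even nodes into consecutive groups of size $\lfloor t/2\rfloor$, discarding a remainder. Each group is a clique, and each of its nodes has a neighbor in $B$. There are $c=\Theta(l/t)=\Theta(|\Phi|/t^2)$ groups. Thus $F^{(c)}$ is a minor with root branch set $B$.

**Expanders.** An $l$-node $\alpha$-expander of maximum degree $\Delta$ contains as a minor every graph with at most $c(\alpha,\Delta)\,l/\log l$ nodes and edges. This is Theorem 1.1 of Chuzhoy and Nimavat (2019), who also credit independent work of Krivelevich and Nenadov.

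Apply it to $F^{(2)}$. Since $G$ is connected, the branch sets can be extended to cover all nodes. In one of the two copies, the non-root branch sets contain at most $l/2$ nodes in total. Contract the other copy into the root. The result is a model of $F$ whose root branch set has at least $l/2$ nodes.

**Grids.** We use a crossbar, as do Aboulker et al. (2019). There is a constant-size planar NAND circuit that lets two wires cross, with its four terminals on the outer face (Goldschlager, 1977). Replace each gate by a triangle carrying the penalty (3), and each wire by equality edges. Call the terminals north, east, south and west, and add an edge with zero potential between north and east.

This plane graph is a minor of a square grid of constant odd side, with the terminals at the midpoints of the sides. We obtain a *tile* with a nonnegative pairwise penalty. Its zeros realize exactly the terminal labelings in which north equals south and east equals west. At every zero, one fixed edge of the tile carries both values.

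Let $F$ have $v$ nodes. Arrange $v\times v$ tiles in a square, and force facing midpoints to be equal. In each diagonal tile, replace the penalty by one that makes all its labels equal. Row $i$ and column $i$ then carry a common value $y_i$, these values can be chosen freely, and tile $(i,j)$ has an edge carrying $(y_i,y_j)$.

Let $B$ be the bottom $\lceil t/2\rceil$ rows of $G$, with all labels forced equal. Divide the remaining rows into $c=\Theta(l/t^2)$ squares of side $\lfloor t/2\rfloor$. For small $c_1$, each square holds a crossbar resting on $B$. In each crossbar, force the bottom of the root's column to equal its neighbor in $B$. This simulates $F^{(c)}$, and $|\Phi|=\Theta(l)$. ∎

### A.3 Proof of Theorem 2

Write $f_w(x,y)=\langle w,\Psi(x,y)\rangle$, with $w\in\mathbb R^W$. Every coordinate of $\Psi(x,y)$ is zero or a coordinate of $x$. Fix inputs $x_1,\dots,x_n$. We bound the number of tuples $(f_w(x_i))_{i\le n}$ in two ways.

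**Bounded precision.** We claim that the vector $\sum_i\Psi(x_i,f_w(x_i))$ determines the tuple. Suppose that $w$ and $w'$ give the same sum, with predictions $y^i$ and $y'^i$. Then
$$\sum_i\big\langle w,\Psi(x_i,y^i)-\Psi(x_i,y'^i)\big\rangle=0 .$$
Every term is nonnegative, so each $y'^i$ is also a maximizer for $w$. Symmetrically, each $y^i$ is a maximizer for $w'$. The tie-breaking rule now gives $y^i=y'^i$.

For inputs in $\mathcal X_b$, the sum takes at most $(2^{b+1}n)^W$ values. Shattering therefore requires $n\le W(b+1+\log n)$, which gives $n=O(W(b+\log W))$.

**Bounded treewidth.** Decompose $G$ recursively, starting from the set of all nodes. From a part $U$, remove a separator $X_U$ of at most $t+1$ nodes so that each remaining component has at most $|U|/2$ nodes. These components are the children of $U$. There are at most $L=\lfloor\log l\rfloor+1$ levels. The outside neighborhood $\partial U$ lies in the separators of the ancestors of $U$, so $|\partial U|+|X_U|\le(t+1)L$.

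For each input, each part $U$ and each labeling of $\partial U$, consider the lexicographically first optimal labeling of $U$. It is one of $2^{|X_U|}$ candidates, each obtained by labeling $X_U$ and filling in the children's optimal labelings.

Once all optimal labelings at deeper levels are fixed, the candidates at the current level are fixed. The choices among them are then determined by the signs of at most $M=nl\,4^{(t+1)L}$ linear forms in $w$.

Assume $n\ge W$. By the standard bound for hyperplane arrangements, these forms have at most $(8eM/W)^W$ sign vectors, zeros included. Multiplying over the levels, shattering requires
$$2^n\le\big(8e\,nl\,4^{(t+1)L}/W\big)^{WL}.$$
Hence $n=O(Wt\log^2l)$. Since $W\le4k|\Phi|$, the two counts prove the bound on the VC-dimension.

**The risk bound.** The Hamming loss is a sum of $l$ binary losses. For each of them, the standard VC inequality bounds the expected uniform deviation between empirical and true risk by $O(\sqrt{V/m})$. The excess risk of an empirical risk minimizer is at most twice the sum of these deviations. It is also at most $l$. ∎
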